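# The exact mixing threshold for the largest eigenvalue of sample covariance matrices with Markov dependent columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sample covariance matrices of proportional dimensions whose columns are independent copies of a centered stationary sequence with bounded spectral density. For bounded entries, we show that the largest eigenvalue converges in probability to the edge of the limiting spectrum if the strong mixing coefficients are $o(1/r)$. We construct pairwise independent signs, driven by Markov chains on countable state spaces, for which this fails at the rate $O(1/r)$. For unbounded entries, we determine exactly which combinations of a mixing rate and a tail bound guarantee convergence.

## 1. Introduction

A limit theorem for the spectral distribution of a random matrix locates all but a vanishing proportion of its eigenvalues. It is natural to ask under which conditions it also locates the largest one. We study this question for sample covariance matrices with dependence inside the columns.

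Let $\mathbf X_n$ be an $m\times n$ matrix whose columns are independent copies of a segment of a stationary sequence, let $m/n\to y\in(0,\infty)$, and put
$$\mathbf W_n=\frac1n\mathbf X_n\mathbf X_n^T .$$
Friesen and Löwe [FL12] found the limiting spectral distribution of $\mathbf W_n$ under moment conditions modeled on symmetric Markov chains with exponentially decaying correlations. For the spectral distribution, no rate of decay is needed: Merlevède and Peligrad [MP16] proved convergence for every centered, square integrable sequence with trivial left tail field.

The largest eigenvalue is more sensitive. For centered i.i.d. entries, it converges to the upper edge if the fourth moment is finite [YBK88], and tails $o(h^{-4})$ characterize convergence in probability [Sil89]. Chafaï and Tikhomirov [CT18] treated isotropic columns under a tail condition on all projections. Fan, Ma, Paquette and Wang [FMPW26] excluded outliers for general covariances when quadratic forms concentrate at the Gaussian scale with overwhelming probability; see also [MM26]. These hypotheses can fail for bounded sequences with summable mixing coefficients (Remark 3.3). The universality theorem of Brailovskaya and van Handel [BvH24] applies to sums of independent blocks, but at a logarithmic cost.

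Our aim is to find the exact point at which the theorem of [FL12] ceases to extend to the largest eigenvalue. For bounded entries with bounded spectral density, this point is the mixing rate $1/r$. Below it, there are no outliers to the right of the spectrum. At this rate, arbitrarily large outliers can occur, even if the entries are pairwise independent signs. At each rate $r^{-\kappa}$ with $\kappa<1$, they can have order $\log n/\log\log n$, the largest order possible for uncorrelated signs.

Several ideas come from earlier work. Bradley [Bra89, Bra07] used cancellation between scales to build a triplewise independent counterexample to the central limit theorem with rate $O(1/r)$, and our simplest example is in this spirit. Quantile conditions and their optimality go back to Doukhan, Massart and Rio [DMR94]; see also [Bra97]. Our upper bound develops the barrier method of [BSS12, SV13, CT18].

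Section 2 states the results. Section 3 constructs the examples, and Section 4 proves convergence.

## 2. The Model and the Main Results

Let $\{a(i),i\in\mathbb Z\}$ be a real, strictly stationary, centered sequence with $0<\mathbb E a(0)^2<\infty$. The columns $x_1,\dots,x_n$ of $\mathbf X_n$ are independent copies of $x=(a(1),\dots,a(m))^T$. Put
$$\alpha(r)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(a(i),i\le0),\ B\in\sigma(a(i),i\ge r)\}.$$
**Throughout, we assume that $\alpha(r)\to0$ and that the spectral density $f$ is bounded.** Here $\mathbb E a(0)a(r)=\int_0^1e^{2\pi irt}f(t)\,dt$, so that $\mathbf T_m=\mathbb Exx^T$ has norm at most $\|f\|_\infty$.

By [MP16, Corollary 3], the spectral distribution of $\mathbf W_n$ converges almost surely to a deterministic law. If $S$ is its Stieltjes transform, then $\underline S(z)=yS(z)-(1-y)/z$ satisfies
$$z=-\frac1{\underline S}+y\int_0^1\frac{f(t)}{1+f(t)\underline S}\,dt.\tag{2.1}$$
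Let $\lambda_+$ be the right endpoint of its support, and $\lambda_{\max}$ the largest eigenvalue of $\mathbf W_n$. For $f=1$, the limit is the Marčenko–Pastur law and $\lambda_+=(1+\sqrt y)^2$.

**Theorem 2.1.** *Assume that $\alpha(r)=o(1/r)$. Then $\lambda_{\max}\to\lambda_+$ in probability if and only if there is a constant $C_0>0$ with*
$$L\,\mathbb P\Big(\sum_{i=1}^La(i)^2>C_0L\Big)\to0\qquad\text{as }L\to\infty.\tag{N}$$
*In particular, convergence holds if $a(0)$ is bounded.*

We call the sequence *Markov driven* if $a(i)$ is a fixed function of $\xi_i$, where $\xi$ is a stationary, irreducible, aperiodic Markov chain on a countable set. If $\xi$ has kernel $P$ and stationary law $\pi$, then
$$\alpha(r)\le\beta(r):=\sum_s\pi(s)\,\|P^r(s,\cdot)-\pi\|_{TV}.$$

**Theorem 2.2.** *In each of the following cases, there is a Markov driven sequence of fair signs, any three of which are independent, that has the stated properties for every $y$.*

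1. *We have $\beta(r)=O(1/r)$, and $\liminf_n\mathbb P(\lambda_{\max}>K)>0$ for every $K$.*
2. *Given an unbounded nondecreasing $\varphi:(0,\infty)\to[1,\infty)$, we have $\beta(r)=O(\varphi(r)/r)$, and $\lambda_{\max}\to\infty$ in probability.*
3. *Given $\kappa\in(0,1)$, we have $\beta(r)=O(r^{-\kappa})$, and there are $c,C>0$ such that, with probability tending to one,*
$$c\,\frac{\log n}{\log\log n}\le\lambda_{\max}\le C\,\frac{\log n}{\log\log n}.$$

To include tails, fix a nonincreasing $b:\mathbb N\to[0,1]$ tending to zero, and a random variable $Y\ge1$ with $\mathbb EY^2<\infty$. For $0<u<1$, define
$$b^{-1}(u)=\min\{r\ge1:b(r)\le u\},\qquad Q(u)=\inf\{h:\mathbb P(Y>h)\le u\}.$$
A sequence satisfying our standing assumptions is *admissible* if $\alpha\le b$ and $\mathbb P(|a(0)|>h)\le\mathbb P(Y>h)$ for all $h$.

**Theorem 2.3.** *Consider the condition*
$$\lim_{u\to0}u\,b^{-1}(u)\,Q(u)^4=0.\tag{Q}$$

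1. *If (Q) holds, then $\lambda_{\max}\to\lambda_+$ in probability for every admissible sequence.*
2. *If (Q) fails, there is an admissible Markov driven sequence with $\beta\le b$ and $\limsup_n\mathbb P(\lambda_{\max}>K)>0$ for every $K$.*

*Remark 2.4.* If $b$ vanishes eventually, (Q) is the condition $\mathbb P(Y>h)=o(h^{-4})$ of [Sil89]. If $b(r)=r^{-\kappa}$ and $\mathbb P(Y>h)=h^{-p}$ for $h\geq1$, it reads $1/\kappa+4/p<1$.

If $b(r)=e^{-cr}$, it reads $\mathbb P(Y>h)=o(h^{-4}/\log h)$. Thus a finite fourth moment does not suffice even under geometric mixing. Indeed, give $Y$ the mass $h_k^{-4}/\log h_k$ at $h_k=e^{k^2}$, $k\ge1$, and the remaining mass at $1$.

*Remark 2.5.* The results cover the irreducible aperiodic finite chains and the Gaussian Markov processes of [FL12], and require no symmetry. We do not assert that the abstract moment conditions of that paper imply strong mixing.

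Below, $c$ and $C$ denote positive constants that do not depend on the dimensions or block lengths.

## 3. Examples

### 3.1. Markov chains built from words

A *word* is a finite sequence $w=(w_0,\dots,w_{|w|-1})$ of signs. We identify it with the polynomial $w(z)=\sum_j w_jz^j$. A countable labeled family of words with weights $\omega(w)>0$ is *white* if
$$\sum_w\omega(w)|w(z)|^2=1\quad\text{for almost every }|z|=1.\tag{3.1}$$
Integration gives $\sum_w\omega(w)|w|=1$. Convex combinations of white families are white.

Concatenate independent words, drawn with probabilities proportional to $\omega$, and multiply each by an independent fair sign $\sigma$. The current word, sign and position $(w,\sigma,j)$ form an irreducible Markov chain with stationary probabilities $\omega(w)/2$. In this state, put $a(i)=\sigma w_j$.

For $r\ge1$, comparing Fourier coefficients in (3.1) gives
$$\mathbb Ea(0)a(r)=\sum_w\omega(w)\sum_jw_jw_{j+r}=0.$$
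All odd mixed moments vanish by symmetry. Hence any three entries are independent fair signs.

**Lemma 3.1.** *Suppose that the one-letter word $(1)$ has weight $3/4$, and put $\Lambda(t)=\sum_{|w|>t}\omega(w)|w|$. Then the chain is aperiodic, and*
$$\beta(r)\le C\Lambda^*(r/4),\qquad\text{where }\ \Lambda^*(t)=\sum_{k\ge1}k3^{-k}\Lambda(t/k).$$

*Proof.* The one-letter word gives aperiodicity. Let $\tau$ be the length of a newly drawn word. Then $\mu=\mathbb E\tau=1/\sum_w\omega(w)\le4/3$. Put $\rho_j=\mathbb P(\tau>j)$ and $\rho(z)=\sum_{j\ge1}\rho_jz^j$. We have $\rho(1)=\mu-1\le1/3$ and $\sum_{j>t}\rho_j\le\mu\Lambda(t)$.

Draw a new word at time $0$, and let $e_i$ be the probability that a word starts at time $i$, with $e_i=0$ for $i<0$. The renewal equation gives
$$(1-z)\sum_ie_iz^i=\frac1{1+\rho(z)}=\sum_{k\ge0}(-\rho(z))^k.$$
Thus $e_i$ is a partial sum of an absolutely convergent series with sum $1/\mu$, and
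$$|e_i-1/\mu|\le\sum_{k\ge1}\ \sum_{j_1+\dots+j_k>i}\rho_{j_1}\cdots\rho_{j_k}\le C\Lambda^*(i).$$
At time $r$, the state $(w,\sigma,j)$ has probability $\mu e_{r-j}\,\omega(w)/2$. Separating $j\le r/2$ from $j>r/2$, we see that the distance to $\pi$ is at most $C\Lambda^*(r/2)$. Finally, outside a set of initial states of stationary mass $\Lambda(r/2)$, a new word is drawn by time $r/2$. ∎

### 3.2. Haar words and cyclic codes

Let $D_k$ consist of $2^k$ plus signs. Let $H_k$ consist of $2^{k-1}$ plus signs followed by $2^{k-1}$ minus signs. On the unit circle, $|D_k|^2+|H_k|^2=4|D_{k-1}|^2$. Consequently,
$$\sum_{k=1}^J4^{-k}|H_k|^2+4^{-J}|D_J|^2=1,\qquad \sum_{k\ge1}4^{-k}|H_k(z)|^2=1\quad(z\ne1).\tag{3.2}$$
A column that falls inside one half of a long word $H_k$ is constant. This gives one direction in which several columns can align. A cyclic code will provide many such directions.

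Fix $d\ge1$ and $g=2^d-1$. Let $\zeta$ generate the multiplicative group of $\mathbb F_{2^d}$, and let $\chi:\mathbb F_{2^d}\to\{\pm1\}$ be a nontrivial additive character. The words $E_\gamma=(\chi(\gamma\zeta^j))_{0\le j<g}$, $\gamma\in\mathbb F_{2^d}$, form the classical simplex code. Orthogonality of characters gives
$$\sum_\gamma|E_\gamma(z)|^2=g2^d\qquad(|z|=1).\tag{3.3}$$
Write $(w'\otimes w)(z)=w'(z^{|w|})w(z)$, which is again a word. By (3.2) and (3.3), the following family $\omega_{d,J}$ is white for each $J\ge0$:

- the words $H_k$, $1\le k\le J$, with weights $4^{-k}$;
- the words $H_l\otimes E_\gamma\otimes D_J$, $l\ge1$, $\gamma\in\mathbb F_{2^d}$, with weights $4^{-l-J}/(g2^d)$.

For a probability vector $(p_d)$ and integers $J_d\ge0$, we use
$$\omega=\tfrac34\delta_{(1)}+\tfrac14\sum_dp_d\,\omega_{d,J_d}.$$
In $\omega_{d,J}$, the words of the second kind with a given $l$ have length $2^{l+J}g$ and total stationary mass $2^{-l-J}$. Summing geometric series, we obtain
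$$t\Lambda(t)\le2+\sum_dp_d\min(t2^{-J_d},2^{d+1}),\qquad t>0.\tag{3.4}$$

**Lemma 3.2.** *Suppose that $p_d>0$ and $2^{d+J_d}\le m$. There are $g=2^d-1$ disjoint events $F_\nu$ and deterministic vectors $u_\nu\in\{\pm1\}^m$ such that*
$$\mathbb P(F_\nu)\ge2^{-12}p_d/m,\qquad \langle x,u_\nu\rangle\ge m/2\ \text{ on }F_\nu.$$

*Proof.* Put $J=J_d$, and choose $R=2^{l-1}$ with $4m\le Rg2^J<8m$. Let $F_\nu$, $0\le\nu<g$, be the event that the state at time $1$ is
$$(H_l\otimes E_{\zeta^s}\otimes D_J,\ +1,\ j2^J+e)$$
for integers $0\le s<g$, $0\le j<Rg/2$ and $0\le e\le2^J/4$ with $s+j\equiv\nu\pmod g$. Counting these states gives
$$\mathbb P(F_\nu)\ge\frac{p_d}8\cdot\frac{4^{-l-J}}{g2^d}\cdot\frac{Rg}2\cdot\frac{2^J}4\ge\frac{p_d}{2^{12}m}.$$
On $F_\nu$, the whole column lies in the first half of the word. Hence
$$a(1+i)=\chi\big(\zeta^{\nu+\lfloor(e+i)/2^J\rfloor}\big),\qquad0\le i<m.$$
Let $u_\nu$ be this vector for $e=0$. It differs from $x$ in at most $me/2^J\le m/4$ places. ∎

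*Proof of Theorem 2.2.* Let $N_\nu$ count the columns for which $F_\nu$ occurs. Testing $\mathbf W_n$ on $u_\nu$ yields
$$\lambda_{\max}\ge\frac m{4n}\max_\nu N_\nu.\tag{3.5}$$

(1) Take $p_1=1$ and $J_1=0$. Lemma 3.1 and (3.4) give $\beta(r)=O(1/r)$. The variable $N_0$ is binomial with $n$ trials and success probability at least $c/n$. The Poisson limit theorem and (3.5) prove the claim.

(2) Take $p_d=1/(d(d+1))$, and choose $J_d$ with $\varphi(2^{J_d})\ge2^{d+1}$. Each minimum in (3.4) is at most $\varphi(t)$, as one sees by distinguishing $t\le2^{J_d}$ from $t>2^{J_d}$. Thus $\beta(r)=O(\varphi(r)/r)$.

Let $d$ be maximal with $2^{d+J_d}\le m$, so that $d\to\infty$. Put $k=\lfloor d/(8\log d)\rfloor$. Since $\mathbb P(F_\nu)\ge c/(d^2n)$ for some $c\le1/2$, we have for large $n$
$$\mathbb P(N_\nu\ge k)\ge\tfrac12\Big(\frac c{d^2k}\Big)^k\ge\tfrac12e^{-d/2}.$$
Mallows' inequality for multinomial counts [Mal68] gives
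$$\mathbb P\big(\max_\nu N_\nu<k\big)\le\prod_\nu\mathbb P(N_\nu<k)\le\exp\big(-\tfrac12(2^d-1)e^{-d/2}\big)\to0.$$
Therefore $\lambda_{\max}\ge c\,d/\log d$ with probability tending to one.

(3) Apply the construction in (2) with $\varphi(t)=\max(1,t^{1-\kappa})$ and $J_d=\lceil(d+1)/(1-\kappa)\rceil$. Then $d\ge c\log n$, which proves the lower bound. For any columns of uncorrelated fair signs, the matrix Chernoff inequality [Tro12] gives
$$\mathbb P(\lambda_{\max}\ge t)\le m(e/t)^{tn/m},\qquad t\ge e.$$
This proves the upper bound. ∎

*Remark 3.3.* Give $(1)$ the weight $3/4$, and add the finite white families of (3.2) with coefficients proportional to $2^{-J/2}$. Lemma 3.1 gives $\beta(r)=O(r^{-3/2})$, so Theorem 2.1 applies. However, a column is constant with probability at least $cm^{-3/2}$. The hypotheses of [CT18] would force this probability to be $O(m^{-2})$, and those of [FMPW26] would force it to decay faster than every power.

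### 3.3. Random intervals

We now prove Theorem 2.3(2). We will choose positive numbers $u_k$ and nondecreasing integers $\ell_k\geq1$ with
$$u_1\le1/8,\qquad u_{k+1}\le u_k/2,\qquad\ell_k\le b^{-1}(4u_k).\tag{3.6}$$
Independently for all $k\geq1$ and $i\in\mathbb Z$, declare $[i,i+\ell_k)$ to be a *present interval of type $k$* with probability $u_k/\ell_k$. Give every interval an independent fair sign, and every site $i$ an independent fair sign $\epsilon_i$.

Let $\xi_i$ record $\epsilon_i$ and the types, signs and relative positions of the present intervals containing $i$. This list is almost surely finite, so $\xi$ is a stationary Markov chain on a countable set. Every state of positive probability communicates with the states having an empty list, and these have loops. The chain is therefore irreducible and aperiodic.

Resampling the intervals that contain both $0$ and $r$ makes $\xi_r$ independent of $\xi_0$. Hence
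$$\beta(r)\le2\sum_{k:\ell_k>r}u_k\le b(r),$$
because the first $k$ in this sum, if there is one, satisfies $4u_k<b(r)$.

*Case 1: $Y$ is unbounded.* Since (Q) fails, we can arrange (3.6) with $\ell_k=b^{-1}(4u_k)$ and $u_k\ell_kh_k^4\ge c$, where $h_k=Q(4u_k)\to\infty$. Let $a(i)=\epsilon_ih_k$, where $k$ is the highest type covering $i$. If $i$ is uncovered, let $a(i)=\epsilon_i$. For $h\ge1$,
$$\mathbb P(|a(0)|>h)\le\sum_{k:h_k>h}u_k\le\mathbb P(Y>h),$$
because $h_k>h$ implies $4u_k<\mathbb P(Y>h)$. The entries are uncorrelated, so the sequence is admissible.

Fix $K>0$ and take $n=\lfloor\ell_kh_k^2/K\rfloor$. For large $k$, we have $m\ge2\ell_k$. There are then at least $mn/2$ possible intervals of type $k$ inside the columns. One of them is present with probability at least
$$1-\exp\big(-mnu_k/(2\ell_k)\big),$$
which is bounded away from zero. In that event, $\lambda_{\max}\ge\max_j|x_j|^2/n\ge K$.

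*Case 2: $Y$ is bounded.* Now $\limsup_{u\to0}ub^{-1}(u)>0$. Rounding down to powers of two, we can arrange (3.6) with $\ell_k=2^{j_k}$ strictly increasing, $j_k\geq1$, and $u_k=c/\ell_k$ for a sufficiently small $c$.

Write the word $H_{j_k}$, multiplied by the sign of the interval, on every present interval of type $k$. Read $a(i)$ from the covering interval of highest type, taking the leftmost one in case of a tie. If $i$ is uncovered, put $a(i)=\epsilon_i$.

Given that an interval $I$ of type $k$ is present, another present interval of type at least $k$ meets it with probability at most $2\sum_{k'\ge k}u_{k'}\le4u_k$. Let $v$ be a finitely supported real sequence, and $v_I$ its restriction to $I$. Independence of the signs and the Cauchy–Schwarz inequality give
$$\mathbb E\Big(\sum_iv_ia(i)\Big)^2\le|v|^2+\sum_k\frac{u_k}{\ell_k}\sum_{|I|=\ell_k}\Big(\langle v_I,H_{j_k}\rangle^2+4u_k\ell_k|v_I|^2\Big).$$
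Since $u_k/\ell_k=c4^{-j_k}$, Parseval's identity and (3.2) bound the contribution of the inner products by $c|v|^2$. The last terms contribute $4c\sum_ku_k|v|^2$. Hence the spectral density is bounded, and the sequence is admissible.

Choose $n$ with $\ell_k/8\le m\le\ell_k/4$. With probability at least $u_k/8\ge c'/n$, a given column lies in the first half of a present interval of type $k$ that meets no other of type at least $k$. Such a column is constant. Since $\lambda_{\max}$ is at least $m/n$ times the number of constant columns, the Poisson limit theorem completes the proof. ∎

## 4. Proof of Theorems 2.1 and 2.3(1)

We first show that a fixed moment of the truncated deviation of quadratic forms is $o(1/m)$. We then show that this estimate alone excludes outliers to the right of the spectrum.

### 4.1. Quadratic forms

We use the covariance inequality of Dehling and Philipp [DP82]. If $\xi,\xi'$ are bounded Hilbert space valued functions of two parts of the sequence lying on opposite sides of a gap of length $r$, then
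$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le C\alpha(r)\|\xi\|_\infty\|\xi'\|_\infty,\tag{4.1}$$
with an absolute constant $C$.

**Lemma 4.1.** *Assume $\alpha(r)=o(1/r)$ and (N). Uniformly over symmetric matrices $A$ with $\|A\|\le1$, the variable $Z=x^TAx-\operatorname{tr}A\mathbf T_m$ satisfies*
$$\mathbb E\min(1,|Z|/m)^{32}=o(1/m).$$

*Proof.* For an interval $I$ of length $L$, put
$$x_I=(a(i))_{i\in I},\qquad\Omega_I=\{|x_I|^2\le C_0L\},\qquad\bar x_I=x_I1_{\Omega_I}.$$

*Step 1: Integrability.* Let $R$ count the indices $1\le i\le L$ with $a(i)^2>C_0L$. Applying (N) at length $kL$ gives $\mathbb P(R\ge k)\le C/(kL)$. Summing over $k\le L$, we find
$$\mathbb P(a(0)^2>C_0L)=\mathbb ER/L\le C\log(eL)/L^2.$$
Thus $\mathbb E|a(0)|^3<\infty$. By Hölder's inequality,
$$\mathbb E|x_I|^21_F\le CL^{2/3}\qquad\text{whenever }\mathbb P(F)=O(1/L).\tag{4.2}$$

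*Step 2: Linear forms.* Fix $t>0$ and an integer $N\ge32C_0/t^2$. Cover $I$ by $N$ consecutive blocks $I_k$ of length $\lceil L/N\rceil$. For a unit vector $u$, split $\langle x_I,u\rangle$ into the corresponding $N$ terms. On $\bigcap_k\Omega_{I_k}$, each has modulus at most $t\sqrt L/4$, provided $L\ge N$.

If the sum exceeds $t\sqrt L$ in modulus, at least three terms must then exceed $t\sqrt L/(2N)$. Two of them belong to nonadjacent blocks. By Chebyshev's inequality and the boundedness of $f$, each such event has probability $O(1/L)$. Hence, uniformly in $u$,
$$\mathbb P(|\langle x_I,u\rangle|>t\sqrt L)\le o(1/L)+N^2\big(O(L^{-2})+\alpha(\lceil L/N\rceil)\big)=o(1/L).$$
It follows that $\mathbb E\langle\bar x_I,u\rangle^4\le t^2L\|f\|_\infty+o(L)$. As $t$ is arbitrary, $\sup_u\mathbb E\langle\bar x_I,u\rangle^4=o(L)$.

*Step 3: Separated blocks.* Let $I,I'$ have length $L$ and distance at least $L$, and let $\|B\|\le1$. Apply (4.1) to the fourth tensor powers of $\bar x_I$ and $B\bar x_{I'}$. Together with Step 2, this gives
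$$\mathbb E\langle\bar x_I,B\bar x_{I'}\rangle^4\le(C_0L)^2o(L)+C\alpha(L)L^4\le\varepsilon(L)L^3.\tag{4.3}$$
Here $\varepsilon$ is a nonincreasing function tending to zero, chosen to dominate $L\alpha(L)$ and $L\mathbb P(\Omega_I^c)$ as well. By (4.2) and (4.3),
$$\mathbb E|\langle x_I,Bx_{I'}\rangle|\le CL^{3/4}.\tag{4.4}$$

*Step 4: A first estimate for $Z$.* For $N\le m$, cover $\{1,\dots,m\}$ by consecutive blocks $I_1,\dots,I_N$ of length $L=\lceil m/N\rceil$, and pad $A$ with zeros. Put $V_{kl}=x_{I_k}^TA_{kl}x_{I_l}$ and $Z_k=V_{kk}+2V_{k,k+1}$, where $V_{N,N+1}=0$. Then
$$Z=\sum_k(Z_k-\mathbb EZ_k)+\sum_{|k-l|\ge2}(V_{kl}-\mathbb EV_{kl}).\tag{4.5}$$
Each $Z_k$ is a quadratic form of norm at most $2$ in at most $2L$ consecutive entries. Restricting it to the events $\Omega$ of its blocks changes it by $O(L^{2/3})$ in $L^1$ and bounds it by $CL$. By (4.1), the sum of these restricted variables has variance at most $CNL^2+CN^2L$. With (4.4), we obtain
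$$\mathbb E|Z|\le C(\sqrt N\,L+N^2L^{3/4}).$$
The choice $N=\lceil m^{1/7}\rceil$ gives
$$\mathbb E|Z|\le Cm^{13/14}.\tag{4.6}$$

*Step 5: Improving the estimate.* Use (4.5) again, and put $\Omega=\bigcap_k\Omega_{I_k}$. On $\Omega$, we have $|Z_k-\mathbb EZ_k|\le C_1L$ with $C_1=4C_0+4\mathbb Ea(0)^2$. For $m^{-1/13}\le t\le1$, choose $N=\lceil360C_1/t\rceil$. For large $m$, we have $L\ge\sqrt m$, and
$$\mathbb P(\Omega^c)\le Ct^{-2}\varepsilon(L)/m.$$

By (4.4), the means in the second sum of (4.5) total at most $Ct^{-2}m^{3/4}\le tm/4$ in modulus. By (4.3), the probability that $\Omega$ occurs and some $|V_{kl}|$ in this sum exceeds $tm/(4N^2)$ is at most $Ct^{-14}\varepsilon(L)/m$.

Suppose that $\Omega$ occurs and the first sum exceeds $tm/2$ in modulus. Then at least $tN/(8C_1)\ge45$ of its terms exceed $tm/(4N)$ in modulus. Fifteen of their indices are congruent modulo $3$, so their supports are separated by at least $L$. By (4.6) at length $2L$, each of these events has probability at most $Ct^{-1}L^{-1/14}$. The probability of this case is thus at most
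$$N^{15}\big(Ct^{-15}L^{-15/14}+14\alpha(L)\big).$$
Altogether,
$$\mathbb P(|Z|>tm)\le Ct^{-31}\big(\varepsilon(\sqrt m)+m^{-1/28}\big)/m.$$
Integrate against $32t^{31}\,dt$. The range $t<m^{-1/13}$ contributes at most $m^{-32/13}$. ∎

### 4.2. A rank one inequality

We write $\preceq$ for the order of quadratic forms. Fix $z_0<z_1$ and an integer $q\ge2$. The function
$$\Psi(S)=\operatorname{tr}(S-z_1)_+^q$$
is convex and increasing on symmetric matrices. Given $S$, let $P$ be its spectral projection for $(z_0,\infty)$, and put
$$B=(I-P)\big(z_1-\min(S,z_0)\big)^{-1},\qquad D=(S-z_1)_+.\tag{4.7}$$

**Lemma 4.2.** *Let $s>1$ and $0<g'<1-1/s$. If $v^TBv\le g'$, then*
$$\Psi(S+vv^T)\le\Psi(S)+sq\,v^TD^{q-1}v+C|Pv|^{2q},$$
*where $C$ depends only on $q,s,g'$.*

*Proof.* Put $v_0=(I-P)v$, $w=Pv/\sqrt{1-g'}$ and $\tau=|w|^2$. The Cauchy–Schwarz inequality gives $vv^T\preceq v_0v_0^T/g'+ww^T$. The assumption gives $v_0v_0^T/g'\preceq(I-P)(z_1-S)$. Hence $S+vv^T-z_1\preceq D+ww^T$, and
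$$\Psi(S+vv^T)\le\operatorname{tr}(D+ww^T)^q.$$
Expand the power. A term with $r\ge1$ factors $ww^T$ has trace $\prod_{i=1}^rw^TD^{k_i}w$, where $\sum k_i=q-r$. By Hölder's inequality for the spectral measure of $D$ at $w$, this is at most $\tau^{r-1}w^TD^{q-r}w$. Since $\binom qr\le q\binom{q-1}{r-1}$, we obtain
$$\operatorname{tr}(D+ww^T)^q\le\operatorname{tr}D^q+q\,w^T(D+\tau)^{q-1}w.$$
Finally, $s(1-g')>1$ implies $(t+\tau)^{q-1}\le s(1-g')t^{q-1}+C\tau^{q-1}$ for all $t\ge0$. ∎

### 4.3. A criterion for the absence of outliers

The next lemma uses neither stationarity nor mixing.

**Lemma 4.3.** *Let the columns be independent copies of $x\in\mathbb R^m$, where $m/n\to y$ and $T=\mathbb Exx^T$ satisfies $\|T\|\le M$. Suppose that for some integer $p\ge4$,*
$$\eta_n:=n\sup_{A=A^T,\ \|A\|\le1}\mathbb E\min\big(1,|x^TAx-\operatorname{tr}AT|/n\big)^p\to0.$$
*Fix $\theta>M$ and put $\gamma=\limsup\frac1n\operatorname{tr}T(\theta-T)^{-1}$. Then $\mathbb P(\lambda_{\max}>z)\to0$ for every $z>\theta(1+\gamma)$.*

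*Proof.* Choose $s>1+\gamma$ and $z_1$ with $z_0:=s\theta<z_1<z$. Put $g=1-1/s$. For $\epsilon>0$ and $A\prec z_0$, define
$$U=T+\epsilon I,\qquad\Phi(A)=\frac1n\operatorname{tr}U(z_0-A)^{-1}.$$
Since $\gamma/s<g$, we can fix $\epsilon$ so that $\Phi(sT)\le g-4\epsilon$ for large $n$.

Put $v_k=x_k/\sqrt n$ and $C_2=1+\sup_n\frac1n\operatorname{tr}T$. Markov's inequality gives $\mathbb P(|v_k|^2>C_2)\le\eta_n/n$. For deterministic symmetric $A$ with $\|A\|\le K$, where $K\ge\epsilon$, it also gives
$$\mathbb P\big(v_k^TAv_k>\tfrac1n\operatorname{tr}AT+\epsilon\big)\le(K/\epsilon)^p\eta_n/n.\tag{4.8}$$
We interpolate between $S_0=sT$ and $S_n=\mathbf W_n$ by
$$S_k=\sum_{j\le k}v_jv_j^T+s(1-k/n)T.$$

*Step 1: Control up to a small rank.* Put $\delta=n^{-1/(p+1)}$. For large $n$, we construct matrices $A_k\preceq z_0-\delta$, starting from $A_0=sT$. Let
$$A_k'=A_{k-1}-\tfrac snT,\qquad G_k=(z_0-A_k')^{-1}.$$
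We *accept* column $k$ if $v_k^TG_kv_k\le g$ and $|v_k|^2\le C_2$. In that case we add $v_kv_k^T$ to $A_k'$, and otherwise we add nothing. The result lies strictly below $z_0$, because $g<1$. By interlacing, at most one of its eigenvalues exceeds $z_0-\delta$. If there is one, we *reset* it to $z_0-2\delta$. This defines $A_k$.

The inequality $(z_0-A_{k-1})^{-1}\succeq G_k+\frac snG_kTG_k$ gives
$$\Phi(A_k')\le\Phi(A_{k-1})-\frac s{n^2}\operatorname{tr}UG_kTG_k.$$
By the Sherman–Morrison formula, the addition increases $\Phi$ by at most
$$\Delta_k=\frac sn\,v_k^TG_kUG_kv_k\,1_{\{k\text{ accepted}\}}\le\frac C{n\delta^2}.$$
A reset decreases $\Phi$ by at least $\epsilon/(2n\delta)$, since $U\succeq\epsilon I$. Writing $\mathbb E_{k-1}$ for expectation given the first $k-1$ columns, we conclude that
$$\Phi(A_k)\le\Phi(A_{k-1})+\Delta_k-\mathbb E_{k-1}\Delta_k-\frac\epsilon{2n\delta}1_{\{\text{reset at }k\}}.$$
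Since $\Phi\ge0$, the expected number of resets is at most $Cn\delta$. Doob's inequality gives
$$\mathbb P\big(\max_k\Phi(A_k)>g-3\epsilon\big)\le C/(n\delta^4)\to0.$$
Whenever $\Phi(A_{k-1})\le g-3\epsilon$, we have $\frac1n\operatorname{tr}TG_k\le g-3\epsilon$ and $\|G_k\|\le1/\delta$. By (4.8), the conditional probability of rejection is then at most $C\delta^{-p}/n=C\delta$.

Each rejection or reset increases the rank of $S_k-A_k$ by at most one. Hence, with probability tending to one, all the events
$$\mathcal G_k=\{\Phi(A_{k-1})\le g-3\epsilon,\ \operatorname{rank}(S_{k-1}-A_{k-1})\le n\sqrt\delta\},\qquad1\le k\le n,$$
occur. Note that $\mathcal G_k$ depends only on the first $k-1$ columns.

*Step 2: The remaining eigenvalues.* Take $q=2p+3$. Put $S_k'=S_{k-1}-\frac snT$, and define $P_k,B_k,D_k$ from $S_k'$ as in (4.7). Convexity gives
$$\Psi(S_k')\le\Psi(S_{k-1})-\frac{sq}n\operatorname{tr}D_k^{q-1}T.\tag{4.9}$$
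On $\mathcal G_k$, the rank of $P_k$ is at most $n\sqrt\delta$. Thus $\min(S_k',z_0)$ and $A_k'$ differ by rank at most $2n\sqrt\delta$. The same holds for their resolvents at $z_1$, which have norm at most $1/(z_1-z_0)$. Consequently, for large $n$,
$$\tfrac1n\operatorname{tr}TB_k\le\Phi(A_k')+C\sqrt\delta\le g-2\epsilon.$$
Define
$$\mathcal F_k=\bigcap_{j\le k}\Big(\mathcal G_j\cap\{v_j^TB_jv_j\le g-\epsilon,\ |v_j|^2\le C_2\}\Big).$$
The norms $\|B_j\|$ are bounded. Step 1 and (4.8) therefore give $\mathbb P(\mathcal F_n^c)\le o(1)+C\eta_n\to0$.

On $\mathcal G_k$, we have $\frac1n\operatorname{tr}P_kT\le M\sqrt\delta$, and so
$$\mathbb E_{k-1}\min(|P_kv_k|^2,C_2)^q\le C(\delta^{q/2}+\eta_n/n).$$
Lemma 4.2 with $g'=g-\epsilon$ yields
$$\Psi(S_k)1_{\mathcal F_k}\le1_{\mathcal F_{k-1}\cap\mathcal G_k}\Big(\Psi(S_k')+sq\,v_k^TD_k^{q-1}v_k+C\min(|P_kv_k|^2,C_2)^q\Big).$$
The conditional expectation of the middle term cancels the last term of (4.9). Since $\Psi(S_0)=0$, summation over $k$ gives
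$$\mathbb E\,\Psi(\mathbf W_n)1_{\mathcal F_n}\le C(n\delta^{q/2}+\eta_n)\to0.$$
As $\lambda_{\max}>z$ implies $\Psi(\mathbf W_n)>(z-z_1)^q$, the lemma follows. ∎

### 4.4. Identification of the edge

*Proof of Theorem 2.1.* Assume (N). Lemmas 4.1 and 4.3, together with Szegő's theorem, show that for every $\theta>\|f\|_\infty$,
$$\lambda_{\max}\le\psi(\theta)+o_{\mathbb P}(1),\qquad\psi(\theta)=\theta\Big(1+y\int_0^1\frac{f(t)}{\theta-f(t)}\,dt\Big).$$
The convergence of the spectral distribution now gives $\lambda_+<\infty$ and $\lambda_{\max}\ge\lambda_+-o_{\mathbb P}(1)$.

For real $z>\lambda_+$, put $\theta(z)=-1/\underline S(z)$. By [SC95, Theorem 4.1], $\theta(z)$ lies outside the essential range of $f$, and (2.1) holds at $z$. This says that $\psi(\theta(z))=z$. Since $\theta(z)$ is continuous and tends to infinity with $z$, it exceeds $\|f\|_\infty$ for all $z>\lambda_+$. Hence $\lambda_{\max}\le z+o_{\mathbb P}(1)$ for every such $z$, which proves convergence.

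Conversely, $\lambda_{\max}\ge\max_j|x_j|^2/n$. By independence of the columns, convergence implies $n\,\mathbb P(|x|^2>(\lambda_++1)n)\to0$. Given a large $L$, take $n=\lceil2L/y\rceil$. Then $m\ge L$, and (N) follows with $C_0=3(\lambda_++1)/y$. ∎

### 4.5. The quantile condition

*Proof of Theorem 2.3(1).* If $b(r)>0$, then $b^{-1}(b(r)/2)>r$. Since $Q\ge1$, condition (Q) gives $rb(r)\to0$. It remains to verify (N), which we do by a quantile truncation of the kind used in [Rio17].

Fix $\epsilon>0$. Let $\ell\ge1$ be minimal with $b(\ell)\le\epsilon\ell/L^2$. Then $\ell=o(L)$. Put $u=\epsilon\ell/(2L^2)$ and $h=Q(u)$. By minimality, $b^{-1}(w)\ge\ell$ for $w\le u$. For large $L$, (Q) therefore gives $Q(w)^4\le\epsilon/(w\ell)$ on $(0,u]$. Hence
$$\ell h^2\le2L,\qquad\mathbb E(a(0)^2-h^2)_+\le\int_0^uQ(w)^2\,dw\le2\epsilon/L.$$
By Markov's inequality,
$$\mathbb P\Big(\sum_{i=1}^L(a(i)^2-h^2)_+>L\Big)\le2\epsilon/L.\tag{4.10}$$

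Cover $\{1,\dots,L\}$ by at most $2L/\ell$ consecutive blocks of length $\ell$. Let $R_k\le2L$ be the sum of $\min(a(i)^2,h^2)$ over block $k$. Rio's covariance inequality [Rio17, Theorem 1.1] bounds the absolute covariance of two summands at distance $r\ge1$ by $4\int_0^{b(r)}\min(Q(w),h)^4\,dw$. Thus
$$\operatorname{Var}R_k\le C\ell\int_0^1\min(b^{-1}(w),\ell)\min(Q(w),h)^4\,dw\le C\ell\int_0^1\min(w^{-1},L^2)\,dw\le C\ell\log L.$$

Let $\Sigma$ be the sum of the $R_k$ over indices of one parity, and let $\Sigma^*$ be the corresponding sum of independent copies. Its variance $V$ is at most $CL\log L$. With $K=2\mathbb EY^2+4$, Bennett's inequality gives
$$\mathbb P(\Sigma^*>KL)\le\mathbb P(\Sigma^*-\mathbb E\Sigma^*>4L)\le\Big(\frac{eV}{8L^2}\Big)^2=o(1/L).$$
By repeated use of (4.1), the characteristic functions of $\Sigma$ and $\Sigma^*$ differ uniformly by at most $C(L/\ell)b(\ell)\le C\epsilon/L$. Apply Fourier inversion to a fixed smooth function lying between $1_{[0,K]}$ and $1_{[-1,K+1]}$, evaluated at $\Sigma/L$ and $\Sigma^*/L$. This yields
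$$\mathbb P(\Sigma>(K+1)L)\le C\epsilon/L+o(1/L),$$
with $C$ independent of $\epsilon$. Combining both parities with (4.10), and letting $\epsilon\to0$, proves (N) with $C_0=2K+3$. Theorem 2.1 completes the proof. ∎
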